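# NEURAL LAYERS: WHICH VECTOR NON-LINEARITY IS THE BEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of a neural network applies a non-linear map $f:\mathbb R^p\to\mathbb R^q$ to weighted sums of its inputs. Which $f$ is the best? For $p=q=1$, Kreinovich and Quintana proved that a shift-invariant criterion with a unique optimum can select only linear, exponential and logistic functions.

We extend their theorem to all $p$ and $q$, to Borel functions, and to criteria with countably many optima. We prove that an optimal $f$ whose range has finite positive volume is, up to affine changes of variables, a collection of independent softmax blocks, and that every such collection is optimal for some criterion. If the volume is infinite, softmax denominators are still the only denominators that can occur.

## 1. FORMULATION OF THE PROBLEM.

In the first non-linear networks, each neuron processed one number. Present-day networks also use non-linearities that couple several signals, such as softmax and gated units. So the designer has to choose a map $f:\mathbb R^p\to\mathbb R^q$. Are the maps in use the right ones, or have some been overlooked?

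**Why is this problem difficult?** The method of [Kreinovich Quintana 1991] treats $f$ as defined up to a finite-dimensional group of rescalings of the output. On the line, all these rescalings are fractional-linear, and the problem becomes one functional equation for the cross ratio. In higher dimensions there are projective groups, conformal groups, fractional-linear groups of matrices, and triangular polynomial groups of arbitrarily high degree. Each leads to its own equation.

We handle all these groups at once. For bounded layers, it turns out that only products of real projective groups contribute anything.

## 2. WHAT IS KNOWN.

Theorem 1 of [Kreinovich Quintana 1991] concerns smooth functions with $p=q=1$. Invariance arguments were later applied to rectified linear and squashing functions [Fuentes et al. 2017], [Urenda et al. 2020], and to scalar functions of several variables [Contreras et al. 2021]. The derivations of softmax that we know start with outputs that are probabilities or shares. They either assume the form $h(y_i)/\sum_j h(y_j)$ or obtain a ratio form from an independence axiom [Luce 1959], [Kreinovich Kosheleva 2021], [Riday et al. 2026]. We assume nothing of this kind.

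The closest mathematical results come from geometry.

- The rationality of our groups, and the way to prove it, are due to [Koecher 1969] and [Isaev Kaup 2009].
- Commutative groups with an open orbit in projective space correspond to commutative algebras [Knop Lange 1984], [Hassett Tschinkel 1999]. We use this idea.
- Over $\mathbb C$, such actions are classified on quadrics [Borovik et al. 2020] and, for unipotent groups, on flag varieties [Fu Hwang 2014], [Devyatov 2015].
- Bounded domains with many symmetries in real flag manifolds are studied in [Zimmer 2015], [van Limbeek Zimmer 2015] and [Galiay 2024, 2026].

These classification and rigidity results start from a semisimple group. Our group need not be semisimple, and our domain need not be bounded or convex.

## 3. WHAT WE PROPOSE.

### 3.1. Motivations for the definitions.

**Which rescalings must be allowed?** As in the scalar case, we allow a bias $z\to z+c$ and a change of unit $z\to kz$, $k>0$. We require only one common factor $k$ for all outputs. The group may contain any other transformations, provided that it stays finite-dimensional. Already on the line these transformations can have poles, so we describe the group by its vector fields and apply each transformation where it is defined.

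**How many optima may a criterion have?** If all families tie, nothing can be concluded. But uniqueness is more than we need, and we permit countably many ties.

**Which layers matter most?** If the range of $f$ has volume zero, the outputs are redundant. If its volume is infinite, the signals are unbounded. So the natural analogues of the logistic function are the maps whose range has finite positive volume.

### 3.2. Definitions and the main result.

Let $V=\mathbb R^q$. A *vector field* is a $C^\infty$ map $X:V\to V$, and $[X,Y]=Y'X-X'Y$. By an *appropriate algebra* we mean a finite-dimensional Lie algebra $\mathfrak g$ of vector fields that contains the constant fields and the field $E(z)=z$. Its local flows are birational maps (part 1 of the proof). The group $G$ that they generate is called *appropriate*.

By a *family* we mean the set of all functions $\gamma\circ f$, where $f:\mathbb R^p\to V$ is a fixed non-constant Borel function and $\gamma$ runs over those elements of an appropriate group that are regular at all values of $f$. We write $F+a=\{f(\cdot+a):f\in F\}$.

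Take any set of families that is closed under these shifts. An *optimality criterion* is a reflexive transitive relation $\succeq$ on this set. A family $F$ is *optimal* if $F\succeq F'$ for all $F'$. The criterion is

- *shift-invariant* if $F\succeq F'$ implies $F+a\succeq F'+a$;
- *final* if exactly one family is optimal;
- *almost final* if the set of optimal families is non-empty and at most countable.

We call $f$ *non-degenerate* if its range has positive $q$-dimensional volume. An *exponential polynomial* is a real linear combination of products of monomials in $y$ and functions $e^{\alpha\cdot y}\sin(\beta\cdot y+\phi)$. Put
$$S_k(u)=1+e^{u_1}+\dots+e^{u_k},\qquad s_k(u)=\frac{(e^{u_1},\dots,e^{u_k})}{S_k(u)}.$$
Thus $s_1$ is the logistic function, and $s_k$ is *softmax* for $k+1$ classes, with the redundant coordinate removed. Affine maps $u^j:\mathbb R^p\to\mathbb R^{k_j}$ are *independent* if $y\mapsto(u^1(y),\dots,u^r(y))$ is onto.

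**THEOREM 1.** *Let $F$ be optimal for an almost final shift-invariant criterion, and let $f\in F$.*

*(i) We have $f=P/Q$, where $Q>0$ and the components of $P$ are exponential polynomials, as is $Q$.*

*(ii) If $f$ is non-degenerate, then one can take*
$$Q(y)=\prod_{j=1}^r S_{k_j}(u^j(y))^{m_j},$$
*with $r\ge0$, independent affine maps $u^j$, positive integers $m_j$, and $k_1+\dots+k_r\le q$.*

*(iii) If the range of $f$ has finite positive volume, then*
$$f(y)=c+B\big(s_{k_1}(u^1(y)),\dots,s_{k_r}(u^r(y))\big),$$
*with independent affine maps $u^j$, $k_1+\dots+k_r=q$, a vector $c$ and an invertible matrix $B$.*

*(iv) If $q=1$, then $f(y)$ is $u(y)$, or $c+be^{u(y)}$, or $c+bs_1(u(y))$, with $u$ affine.*

*Conversely, each non-constant function listed in (iii) or (iv) belongs to a family that is optimal for a final shift-invariant criterion.*

*Comments.* 1. The theorem of Kreinovich and Quintana is statement (iv) for $p=1$, smooth functions and final criteria. The main new statements are (ii) and (iii).

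2. By (iii), up to affine changes, the bounded non-degenerate optimal layers are listed by the partitions of $q$. The partition $1+\dots+1$ gives a layer of logistic neurons, and the partition with one part gives softmax.

3. The components of $s_k$ add up to $1-1/S_k$. So (ii) shows that every non-degenerate optimal layer is a polynomial in linear functions, (complex) exponentials and softmax outputs. In this sense, the three scalar answers remain the only building blocks in every dimension.

4. Both required kinds of rescaling are needed. The bounded function $f=\sqrt{s_1}$ satisfies $f'=(f-f^3)/2$, so its shifts are produced by the algebra $\langle z,z^3\rangle$, which lacks biases. The bounded function $f=\ln(1+s_1)$ satisfies $f'=3-e^f-2e^{-f}$, and the algebra $\langle1,e^z,e^{-z}\rangle$ lacks changes of unit.

All proofs are in Section 5.

## 4. OPTIMAL LAYERS: RELATED RESULTS.

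In this section, "optimal" means optimal for some almost final shift-invariant criterion.

### 4.1. What if the outputs may be mixed linearly?

Statements (i) and (ii) are only necessary conditions. When all linear changes of the output are allowed, we get an exact answer with no assumption on the range. Let $\lambda(x)$ denote the first coordinate of a vector $x$.

**THEOREM 2.** *A non-constant $f$ belongs to an optimal family whose algebra contains all linear fields if and only if*
$$(1,f(y))=\frac{e^{C_y}x_0}{\lambda(e^{C_y}x_0)},\qquad C_y=y_1C_1+\dots+y_pC_p,$$
*for some commuting real $(q+1)\times(q+1)$ matrices $C_j$ and a vector $x_0$ such that the denominator never vanishes.*

*Comment.* The vector $(1+e^{y_1},e^{y_1},y_2e^{y_1})$ gives $f=(s_1(y_1),\,y_2s_1(y_1))$. This is the gated linear unit of [Dauphin et al. 2017] together with its gate. Its range is a strip, so finiteness of the volume is essential in (iii). The vector $(1+y^2,1,y)$ gives a bounded curve, so positivity of the volume is essential too.

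### 4.2. What if auxiliary outputs are allowed?

**THEOREM 3.** *A non-constant function $\mathbb R^p\to\mathbb R$ is a component of a member of an optimal family, for some $q$, if and only if it is a ratio of exponential polynomials with a nowhere vanishing denominator.*

*Comment.* So (i) is sharp for individual components. For example, the Swish function $ys_1(y)$ occurs as such a component. The softplus function $\ln(1+e^y)$ never does, since it has no meromorphic extension to $\mathbb C$.

## 5. PROOFS.

**Proof of Theorem 1.** We first turn optimality into a system of differential equations (parts 1–3) and solve it for projective groups (part 4). We then show that all simple groups except the real projective ones give only affine equations (parts 5–6). Parts 7–9 deduce the statements for an arbitrary group.

We identify constant fields with vectors and linear fields with matrices. Note that $[v,X]=\partial_vX$ for $v\in V$.

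**1. Appropriate groups consist of rational maps.** This part follows [Isaev Kaup 2009].

For $v\in V$ and $X\in\mathfrak g$, the field $Y_t=e^{t\,\mathrm{ad}\,v}X$ satisfies $\partial_tY_t=\partial_vY_t$. Hence
$$e^{\mathrm{ad}\,v}X=X(\cdot+v).\tag{1}$$
This holds in every finite-dimensional algebra of fields that contains $V$. Evaluating at $0$ shows that $X$ is analytic.

The operator $\mathrm{ad}\,E$ multiplies the Taylor term of degree $k+1$ by $k$, and on $\mathfrak g$ it satisfies a polynomial equation. So $X$ is a polynomial, and its homogeneous parts are obtained by applying polynomials in $\mathrm{ad}\,E$ to it. Thus
$$\mathfrak g=V\oplus\mathfrak g_0\oplus\mathfrak g_1\oplus\cdots,$$
where $\mathfrak g_k$ consists of homogeneous fields of degree $k+1$ and $\mathfrak g_{-1}=V$. Every ideal $\mathfrak i$ is graded in the same way. By (1), *the fields of $\mathfrak i$ take their values in $\mathfrak i\cap V$.* In particular, $\mathfrak i\ne0$ implies $\mathfrak i\cap V\neq0$.

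For a local diffeomorphism $\gamma$, put $\gamma^*X=(\gamma')^{-1}(X\circ\gamma)$. Let $M_\gamma(z)$ be the matrix with columns $(\gamma^*e_i)(z)$. Then
$$\gamma'(z)=M_\gamma(z)^{-1},\qquad \gamma(z)=M_\gamma(z)^{-1}(\gamma^*E)(z).\tag{2}$$
Wherever the time-$t$ flow $\gamma$ of $X\in\mathfrak g$ is defined, $\gamma^*=e^{t\,\mathrm{ad}X}$ on $\mathfrak g$. By (2), this flow and its inverse are rational.

Also by (2), the map $\gamma\mapsto(\gamma^*)^{-1}$ identifies $G$ with the connected Lie group of inner automorphisms of $\mathfrak g$. We write $\exp X$ for the element with $(\exp X)^*=e^{\mathrm{ad}X}$.

In this way $G$ acts on the Grassmannian $\mathrm{Gr}$ of subspaces of codimension $q$ in $\mathfrak g$. Put $\iota(z)=\{X\in\mathfrak g:X(z)=0\}$. The map $\iota:V\to\mathrm{Gr}$ is continuous. It is injective because the field $E-z$ vanishes only at $z$. We claim that
$$\gamma\text{ is regular at }z\text{ and }\gamma(z)=w\iff\gamma\,\iota(z)=\iota(w).\tag{3}$$
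If the left side holds, the identity $\gamma'\,\gamma^*X=X\circ\gamma$ gives $\gamma\,\iota(z)\subset\iota(w)$, and the dimensions agree. If the right side holds, then $M_\gamma(z)$ is invertible, since $\iota(w)$ contains no non-zero constant field. So $\gamma$ is regular at $z$, and $\iota(\gamma(z))=\iota(w)$.

By (3), a family is generated by any one of its members.

**2. The differential equation.** Call a smooth map $f$ a *solution for $\mathfrak g$* if
$$f'(y)a=X_a(f(y))\quad\text{for all }y,a,\tag{4}$$
where $a\mapsto X_a\in\mathfrak g$ is linear. Let $f$ and $F$ be as in the theorem. We show that $f$ is a solution.

Shifts of an optimal family are optimal, so the subgroup $\{a:F+a=F\}$ has at most countable index in $\mathbb R^p$. Put $\varphi=\iota\circ f$. By (3), this subgroup lies in the subgroup
$$\Lambda=\{a:\ \text{there is }\gamma\in G\text{ with }\varphi(y+a)=\gamma\varphi(y)\text{ for all }y\}.$$

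Let us check that $\Lambda$ is measurable. Let $N\subset G$ be the closed subgroup that fixes every $\varphi(y)$. Preserving a subspace is a linear condition on an operator, so $N$ is already the stabilizer of finitely many points $\varphi(y^1),\dots,\varphi(y^m)$. The map
$$G/N\to\mathrm{Gr}^m,\qquad\gamma N\mapsto(\gamma\varphi(y^i))_i,$$
is a continuous injection of a $\sigma$-compact space. Therefore its image and its inverse are Borel.

On the Borel set of those $a$ for which $(\varphi(y^i+a))_i$ lies in the image, let $\rho(a)\in G/N$ be its preimage. Then $a\in\Lambda$ exactly when $\rho(a)$ is defined and $\rho(a)\varphi(y)=\varphi(y+a)$ for all $y$. So the complement of $\Lambda$ is a projection of a Borel set, and is Lebesgue measurable [Kechris 1995].

Countably many cosets of $\Lambda$ cover $\mathbb R^p$, so $\Lambda$ has positive measure. By Steinhaus's theorem, $\Lambda=\Lambda-\Lambda$ contains a neighborhood of $0$. Hence $\Lambda=\mathbb R^p$.

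Each representative of $\rho(a)$ permutes the points $\varphi(y)$, so it lies in the normalizer $H$ of $N$. Thus $\rho:\mathbb R^p\to H/N$ is a Borel homomorphism of Lie groups, and such a homomorphism is continuous [Kechris 1995]. Lift each one-parameter subgroup $\rho(te_j)$ to $\exp(tX_j)\in H$, and put $\gamma_y=\exp(y_1X_1)\cdots\exp(y_pX_p)$. By (3),
$$f(y+a)=\gamma_y(f(a)).$$

Let $M(y)=M_{\gamma_y}(f(0))$. This matrix is invertible, and (2) gives
$$f(y)=M(y)^{-1}(\gamma_y^*E)(f(0)),\qquad f'(y)=M(y)^{-1}f'(0).\tag{5}$$
The entries of $\gamma_y^*$ are exponential polynomials in $y$, and $M(0)=\mathrm{Id}$. Cramer's rule now proves (i), with $Q=\det M$. Differentiating $f(y+te_j)=\exp(tX_j)(f(y))$ gives (4), with $X_a=\sum a_jX_j$.

*Conversely, every non-constant solution generates an optimal family.* Indeed, (4) gives $f(y+a)=(\exp X_a)(f(y))$, so this family is fixed by all shifts. Rank it above all other families, and let the others tie. This criterion is final and shift-invariant.

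**3. First properties of solutions.** By uniqueness for ordinary differential equations, $f(y)=f(\tilde y)$ implies $f(y+a)=f(\tilde y+a)$ for all $a$. So the fibers of $f$ are the cosets of a closed subgroup $\Pi$. If $f'(y)a=0$, then $f(y)$ is a zero of $X_a$, and hence $\mathbb Ra\subset\Pi$. Thus $\ker f'(y)$ does not depend on $y$.

By Sard's theorem, a solution is non-degenerate exactly when its rank is $q$. Its range $\Omega$ is then open. Moreover, $f=\tilde f\circ K$, where $K$ is a linear surjection with kernel $\ker f'(0)$, and $\tilde f$ is a local diffeomorphism that satisfies (4) with the same set of fields. So we may assume $p=q$ when convenient. Equality of mixed derivatives shows that $[X_a,X_b]$ vanishes on $\Omega$. Hence, in the non-degenerate case, the fields $X_a$ commute.

*If $f$ is a non-degenerate solution and all $X_a$ are affine, then $\Omega$ has infinite volume.* Indeed, take $p=q$ and suppose that the volume is finite. The flow of $X_a$ consists of affine maps of $\Omega$ onto itself, so it preserves volume, and $\operatorname{div}X_a=0$. From $\partial_af'=X_a'(f)f'$ we see that $\det f'$ is constant. So $\mathbb R^q/\Pi$ has finite volume, and is therefore compact. Then $\Omega$ is both compact and open, which is impossible.

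**4. Projective algebras.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. The *projective algebra* of $\mathbb K^n$ consists of the fields $v+Az+\ell(z)z$, with $A$ and $\ell$ linear over $\mathbb K$. On the hyperplane of vectors $x=(1,z)$, these are the fields $Cx-\lambda(Cx)x$, where the matrix $C$ is unique up to adding a scalar.

*Let $f$ be a non-degenerate solution for this algebra, and let $\ell_a(z)z$ be the quadratic part of $X_a$.*

*(a) If $\mathbb K=\mathbb C$, then all $X_a$ are affine.*

*(b) If $\mathbb K=\mathbb R$, there is an affine surjection $u:\mathbb R^p\to\mathbb R^k$, $0\le k\le n$, such that*
$$\ell_a(f(y))+\partial_a\ln S_k(u(y))\quad\text{does not depend on }y.\tag{6}$$
*If $\Omega$ has finite volume, then $k=n$, and $f$ is an invertible affine image of $s_n\circ u$.*

To prove this, represent $X_a$ by a traceless matrix $C_a$. The commutators of these matrices are scalar and traceless, so they vanish. The vector $x(y)=(1,f(y))$ satisfies
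$$\partial_ax=C_ax-\lambda(C_ax)x.\tag{7}$$
Integrating along the segment from $0$ to $y$, we get
$$e^{C_y}x(0)=\mu(y)x(y),\qquad\mu(y)=\exp\int_0^1\lambda(C_yx(ty))\,dt.\tag{8}$$

Let $\mathcal A$ be the commutative unital $\mathbb K$-algebra generated by the $C_a$. Since $f'(0)$ is onto, the vectors $(c+C_a)x(0)$, $c\in\mathbb K$, fill $\mathbb K^{n+1}$. An element of $\mathcal A$ that kills $x(0)$ kills all these vectors, and so is zero. Hence $\mathcal A=\{c+C_a\}$, and evaluation at $x(0)$ identifies $\mathcal A$ with $\mathbb K^{n+1}$.

By (8), $\lambda$ has no zeros on $\exp\mathcal A$, and is positive there if $\mathbb K=\mathbb R$. Also
$$\mu(y)=\lambda(e^{C_y}),\qquad\{1\}\times\Omega=\exp\mathcal A\cap\{\lambda=1\}.$$
The algebra $\mathcal A$ is a finite product of local algebras. In each of them, the elements of the form $1+\text{nilpotent}$ have logarithms. So $\exp\mathcal A$ consists of the elements whose residues are positive in the residue fields $\mathbb R$ and non-zero in the residue fields $\mathbb C$.

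If $\mathbb K=\mathbb C$, the hyperplane $\ker\lambda$ contains no invertible element. So it lies in one of the finitely many maximal ideals, and equals it. Thus $C_a$ preserves $\ker\lambda$, which means that $\ell_a=0$. This proves (a).

Let $\mathbb K=\mathbb R$. The real residue maps $\pi_i:\mathcal A\to\mathbb R$ are linearly independent, and $\exp\mathcal A$ is dense in the cone where all $\pi_i\ge0$. Since $\lambda$ is non-zero and non-negative on this cone, we can number the $\pi_i$ so that
$$\lambda=c_0\pi_0+\dots+c_k\pi_k,\qquad c_0,\dots,c_k>0.$$
Put $u_i(y)=(\pi_i-\pi_0)(C_y)+\ln(c_i/c_0)$ for $1\le i\le k$. The forms $\pi_i-\pi_0$ are independent and vanish at $1$, so $u$ is onto. We have
$$\mu(y)=c_0e^{\pi_0(C_y)}S_k(u(y)),\qquad\partial_a\ln\mu=\lambda(C_ax(y))=\text{const}-\ell_a(f(y)),$$
and (6) follows.

Up to a null set, $\{1\}\times\Omega$ is the relatively open convex set $\{\lambda=1,\ \text{all }\pi_i>0\}$. If its volume is finite, this convex set is bounded. If $k<n$, there is a non-zero vector on which $\pi_0,\dots,\pi_k$ vanish and the remaining $\pi_i$, if any, are non-negative. The convex set would contain a ray in that direction. So $k=n$. Then $c_1\pi_1,\dots,c_n\pi_n$ are affine coordinates on $\{\lambda=1\}$, and their values at $x(y)$ form the vector $s_n(u(y))$. This proves (b).

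**5. Semisimple algebras.** The facts in this part are classical; see [Kobayashi Nagano 1964], [Guillemin et al. 1967] and [Ochiai 1970]. We include proofs. They apply also to complex algebras of polynomial fields that contain the constants and $E$.

Let $\mathfrak g$ be semisimple. Its Killing form $\kappa$ pairs $\mathfrak g_k$ with $\mathfrak g_{-k}$. So
$$\mathfrak g=V\oplus\mathfrak g_0\oplus\mathfrak g_1,\qquad\mathfrak g_1\cong V^*.\tag{9}$$

Let $\mathfrak g^j$ be the simple ideals, and put $V_j=\mathfrak g^j\cap V$. Then $V=\bigoplus V_j$. The fields of $\mathfrak g^j$ take values in $V_j$. They commute with the other $V_i$, so they depend only on the $V_j$-variables. Thus $\mathfrak g^j$ is an appropriate algebra on $V_j$; denote its component of $E$ by $E_j$.

A non-degenerate solution accordingly splits into non-degenerate solutions $f_j=\tilde f_j\circ K_j$ for the algebras $\mathfrak g^j$. Since $f'(0)$ is onto, so is $(K_1,K_2,\dots)$. Consequently, *the range of $f$ is the product of the ranges of the $f_j$, and the maps $u^j$ obtained by applying part 4 to different $\tilde f_j$ are independent.*

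If $\mathfrak g$ is simple, then $\mathfrak g_0$ acts irreducibly on $V$. Indeed, an invariant subspace $U$, together with its iterated brackets with $\mathfrak g_1$, spans an ideal whose constant part is $U$.

*If $\mathfrak g$ is complex and simple, and $\mathfrak g_0$ contains a matrix of rank one, then $\mathfrak g$ is projective.*

For $\dim V=1$ this follows from (9), so let $\dim V\geq2$. For $x,y\in V$ and $\xi,\eta\in\mathfrak g_1$, the expression $\kappa([x,[y,\xi]],\eta)$ is $\mathfrak g_0$-invariant, symmetric in $x,y$, and symmetric in $\xi,\eta$. By (9), it defines an operator $T$ on $\mathrm{Sym}^2V$ that commutes with $\mathfrak g_0$.

Let $v$ span the image of a rank-one matrix $R\in\mathfrak g_0$. The image of $R$ acting on $\mathrm{Sym}^2V$ is $vV$. Hence $T(vx)=v\,T_v(x)$ for a linear map $T_v$. The same holds for every vector in the orbit $O$ of $v$ under the connected matrix group generated by $\mathfrak g_0$. By irreducibility, $O$ spans $V$.

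If $v,w\in O$ are not proportional, then $T(vw)\in vV\cap wV=\mathbb C\,vw$, so $w$ is an eigenvector of $T_v$. Thus $O$ lies in the finite union of $\mathbb Cv$ and the eigenspaces of $T_v$. Being an analytic image of a connected manifold, $O$ lies in one of these subspaces. So $T_v$ is scalar. The identity $T(vw)=T(wv)$ shows that the scalar is the same for all $v\in O$. Therefore $T$ is scalar.

This means that $2\xi(z)=[z,[z,\xi]]$ is a constant multiple of $\kappa(z,\xi)z$. By (9), $\mathfrak g_1$ consists of all the fields $\ell(z)z$. Their derivatives $\ell(v)z+\ell(z)v$, together with $E$, span all linear fields. So $\mathfrak g$ is projective.

**6. The other simple algebras.** *Let $\mathfrak g$ be real and simple, and let $f$ be a non-degenerate solution. Then either $\mathfrak g$ is the real projective algebra, or all $X_a$ are affine.*

*Case A: the complexification of $\mathfrak g_0$ contains a matrix of rank one.* If $\mathfrak g_{\mathbb C}$ is simple, it is projective by part 5, and so $\mathfrak g$ is the real projective algebra.

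Otherwise $\mathfrak g_{\mathbb C}=\mathfrak h\oplus\overline{\mathfrak h}$ with $\mathfrak h$ simple, and correspondingly $V_{\mathbb C}=U\oplus\overline U$. A block-diagonal matrix of rank one has only one non-zero block, so $\mathfrak h$ is the projective algebra of $U$. The projection $V\to U$ is a real-linear isomorphism that carries $\mathfrak g$ onto $\mathfrak h$. By part 4(a), all $X_a$ are affine.

*Case B: there is no such matrix.* Let $\hat{\mathfrak g}$ consist of all smooth fields $Y$ with $Y'(z)\in\mathfrak g_0$ for every $z$. Differentiating the formula for the bracket shows that $\hat{\mathfrak g}$ is a Lie algebra. It contains $\mathfrak g$ by (1). We first recall the classical reason why $\hat{\mathfrak g}=\mathfrak g$.

The condition on $Y$ is a system $L(\partial)Y=0$ with constant coefficients, where $L(\zeta)w=0$ means that $w\zeta^T\in(\mathfrak g_0)_{\mathbb C}$. So $L(\zeta)$ is injective for every complex $\zeta\ne0$. By the Nullstellensatz, the ideal generated by its maximal minors contains all monomials of some degree. By Cramer's rule, these minors, viewed as differential operators, annihilate $Y$. Hence $\hat{\mathfrak g}$ is finite-dimensional, and so appropriate.

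A non-zero abelian ideal of $\hat{\mathfrak g}$ would contain $V$, by irreducibility. This would force $[v,[w,Y]]=0$ for all $v,w,Y$, contrary to $\mathfrak g_1\ne0$. So $\hat{\mathfrak g}$ is semisimple. As $\hat{\mathfrak g}_0=\mathfrak g_0$, (9) gives $\hat{\mathfrak g}=\mathfrak g$.

Now take $p=q$. After translating the output and changing the input linearly, we have $f:V\to V$, $f(0)=0$ and $f'(0)=\mathrm{Id}$. The algebra $f^*\mathfrak g$ contains the constant fields $f^*X_a=a$, so by (1) it is invariant under translations. Thus, for $Y\in f^*\mathfrak g$ and $y\in V$,
$$Y(\cdot+y)-Y(y)=f^*X\quad\text{for some }X\in\mathfrak g\text{ with }X(0)=0.$$
Comparing derivatives at $0$ gives $Y'(y)=X'(0)\in\mathfrak g_0$. So $f^*\mathfrak g\subset\hat{\mathfrak g}=\mathfrak g$. In particular, $f^*E=E+\xi$ with $\xi\in\mathfrak g_1$, that is,
$$f'(y)(y+\xi(y))=f(y).\tag{10}$$

Suppose that $\xi\ne0$. We use two facts about semisimple algebras [Bourbaki, Ch. VIII, §11]. The Jacobson–Morozov theorem gives, for an ad-nilpotent $\xi\neq0$, an element $h\in[\xi,\mathfrak g]$ with $[h,\xi]=2\xi$. Morozov's lemma gives, for any such $h$, an element $v$ with $[\xi,v]=h$ and $[h,v]=-2v$. Taking homogeneous parts after each step, we get $h\in\mathfrak g_0$ and $0\ne v\in V$. Then
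$$2\xi(v)=[v,[v,\xi]]=[h,v]=-2v.$$

By (10), the curve $w(t)=f(tv)$ satisfies $(t-t^2)w'=w$ and $w'(0)=v$. So $w(t)=tv/(1-t)$ for $0<t<1$. This contradicts the continuity of $f$ at $v$.

Hence $\xi=0$. By (10), $f$ is positively homogeneous of degree one. Since $f'(0)=\mathrm{Id}$, it is the identity, and the fields $X_a$ are constant.

**7. Proof of (iii).** We may take $p=q$. We first show that finiteness of the volume forces $\mathfrak g$ to be semisimple.

Otherwise $\mathfrak g$ has a non-zero abelian ideal $\mathfrak i$. Put $U=\mathfrak i\cap V\ne0$. For $X\in\mathfrak g$ and $w\in U$, the field $\partial_wX\in\mathfrak i$ takes values in $U$, and $\partial_w^2X=0$. Therefore
$$X(z+w)=X(z)+X'(z)w,\qquad X'(z)w\in U.$$
By Fubini's theorem, there is a point $z_0=f(y_0)$ for which the slice $\Omega\cap(z_0+U)$ has finite volume in $z_0+U$.

For $a\in f'(y_0)^{-1}U$ we have $X_a(z_0)\in U$. So $X_a$ restricts to an affine field on $z_0+U$, and its trajectory $f(y_0+ta)$ stays there. Thus $a\mapsto f(y_0+a)-z_0$, restricted to these $a$, is a non-degenerate solution with values in $U$. Its fields are affine and its range has finite volume. This contradicts part 3.

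So $\mathfrak g$ is semisimple. By part 5, $f=(f_1,\dots,f_r)$, and the range of each $f_j$ has finite volume. By parts 3 and 6, each $\mathfrak g^j$ is a real projective algebra. Part 4(b) gives the required form of each $f_j$, and part 5 gives the independence of the $u^j$.

**8. Proof of (ii).** We compute $Q=\det M$. Since $f'(0)$ is onto, (4) and (5) give $\partial_a(M^{-1})=X_a'(f)M^{-1}$. Hence
$$\partial_a\ln Q(y)=-(\operatorname{div}X_a)(f(y)).\tag{11}$$

Let $\mathfrak r$ be the solvable radical of $\mathfrak g$, and let $W=\mathfrak r\cap V$. For $w\in W$, the field $\partial_wX\in\mathfrak r$ takes values in $W$. So every $X\in\mathfrak g$ descends to a field $\bar X$ on $\bar V=V/W$. The homomorphism $X\mapsto\bar X$ kills $\mathfrak r$. Its image $\bar{\mathfrak g}$ is therefore a semisimple appropriate algebra, and the projection $\bar f$ of $f$ is a non-degenerate solution for it. (If $\bar V=0$, the sums below are empty.)

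The Killing form of the graded algebra $\mathfrak g/\mathfrak r$ shows that $\mathfrak g_k\subset\mathfrak r$ for $k\ge2$, and that $\dim(\mathfrak g_1/\mathfrak r_1)=\dim\bar V$. By (9), the surjection $\mathfrak g_1/\mathfrak r_1\to\bar{\mathfrak g}_1$ is an isomorphism.

The ideal $[\mathfrak g,\mathfrak r]$ consists of ad-nilpotent elements [Bourbaki, Ch. I, §5]. If $Y$ lies in this ideal, so does the matrix $Y'(z)$, because it is the linear part of $Y(\cdot+z)$. Thus $Y'(z)$ is nilpotent, and $\operatorname{div}Y=0$.

Since $\partial_v\operatorname{div}X=\operatorname{div}[v,X]$, the divergence of every $X\in\mathfrak r$ is constant, and the divergence of every $X\in\mathfrak g$ is constant along $W$. Consequently,
$$\beta(\bar v,\bar\xi)=(\operatorname{div}\xi)(v)=\operatorname{tr}[v,\xi]$$
is a well-defined bilinear form on $\bar V\times\bar{\mathfrak g}_1$. For any $X\in\mathfrak g$ with quadratic part $\xi$, we get
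$$(\operatorname{div}X)(z)=\text{const}+\beta(\bar z,\bar\xi).\tag{12}$$

The form $\beta$ is $\bar{\mathfrak g}_0$-invariant, because commutators of matrices have trace zero. Split $\bar{\mathfrak g}=\bigoplus\mathfrak g^j$ as in part 5. Invariance under $E_j$ gives $\beta(V_i,\mathfrak g^j_1)=0$ for $i\ne j$.

If $\mathfrak g^j$ is real projective, invariance under all linear maps of $V_j$ gives $\beta(v,\ell(z)z)=m_j\ell(v)$ for some real $m_j$. For every other $j$, the $j$-th component of $\bar X_a$ has no quadratic part, by part 6. So (6), (11) and (12) show that
$$\ln Q-\sum_jm_j\ln S_{k_j}(u^j)$$
has constant gradient, where the sum is over the real projective factors. The $u^j$ are independent, and $\sum k_j\le q$. Dropping the factors with $k_j=0$, we obtain
$$Q=e^{\alpha}\prod_jS_{k_j}(u^j)^{m_j},\qquad\alpha\text{ affine}.$$

Restrict this identity to a line on which $u^j_1=t$ and all other coordinates of all the maps $u^i$ are zero. There $Q$ is an entire function of $t$, with logarithmic derivative $\text{const}+m_je^t/(k_j+e^t)$. Taking the residue at a complex zero of $k_j+e^t$ shows that $m_j$ is a non-negative integer. We drop the factors with $m_j=0$ and move $e^{\alpha}$ into $P$. This proves (ii).

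**9. Proof of (iv) and of the converse.** Let $q=1$. If $\mathfrak g$ contained $z^d$ with $d\ge3$, it would contain $z^2$. The formula $[z^2,z^d]=(d-2)z^{d+1}$ would then give all higher powers. So all fields of $\mathfrak g$ have degree at most two.

By part 3, $f=h\circ K$, where $h$ is a non-constant solution of $h'=b_0+b_1h+b_2h^2$ on the whole line. If $b_2=0$, then $h$ is affine or an affine image of an exponential. If $b_2\neq0$, then $h$ avoids blow-up in both directions only if it lies between two distinct real roots of the right-hand side. In that case it is an affine image of a logistic function. This proves (iv).

Conversely, each function in (iv) satisfies such an equation. Also
$$\partial_a(s_k)_i=a_i(s_k)_i-(a\cdot s_k)(s_k)_i,$$
so $s_k$ is a solution for the projective algebra. Direct products of solutions are solutions for the direct sum of the algebras. Affine substitutions in the input and invertible affine changes of the output preserve (4), and keep the algebra appropriate. So the functions in (iii) are solutions too, and the last paragraph of part 2 applies. Q.E.D.

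**Proof of Theorem 2.** Let $\mathfrak g$ contain all linear fields. If it has a non-zero abelian ideal, this ideal contains $V$, and all fields of $\mathfrak g$ are affine. Otherwise $\mathfrak g_{\mathbb C}$ is semisimple. It is then simple, since $V_{\mathbb C}$ is irreducible under the linear fields, and it is projective by part 5. In both cases $\mathfrak g$ lies in the real projective algebra.

By part 2, $x(y)=(1,f(y))$ satisfies (7) for some matrices $C_j$. By (7), the span $U$ of the vectors $x(y)$ is invariant under these matrices. The field $[X_i,X_j]$ vanishes on the range of $f$, so every $x(y)$ is an eigenvector of $C_iC_j-C_jC_i$.

The eigenvalue depends continuously on $y$ and takes finitely many values, so it is constant. The commutator is thus scalar on $U$. Its trace on $U$ is zero, so it vanishes there. Redefine all $C_j$ to be zero on a fixed complement of $U$. They now commute, (7) still holds, and (8) gives the formula.

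Conversely, differentiating the formula gives (7). So $f$ is a solution for the projective algebra, and part 2 applies. Q.E.D.

**Proof of Theorem 3.** Necessity is statement (i) of Theorem 1. Conversely, let $P/Q$ be non-constant, with $Q$ nowhere zero. The functions $P$, $Q$ and all their derivatives span a finite-dimensional space. Choose a basis $x=(Q,P,\dots)$ of it. Then $\partial_jx=C_jx$ with commuting matrices $C_j$, so $x(y)=e^{C_y}x(0)$. By Theorem 2, the map $f$ defined by $(1,f)=x/Q$ belongs to an optimal family. Its first component is $P/Q$. Q.E.D.

## References

Borovik, V., S. Gaifullin and A. Trushin. Commutative actions on smooth projective quadrics. arXiv:2011.08514, 2020.

Bourbaki, N. Lie groups and Lie algebras, Chapters 1–3 and 7–9. Springer, 1989 and 2005.

Contreras, J., M. Ceberio, O. Kosheleva and V. Kreinovich. Why neural networks in the first place: a theoretical explanation. Technical Report UTEP-CS-21-61a, 2021.

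Dauphin, Y., A. Fan, M. Auli and D. Grangier. Language modeling with gated convolutional networks. Proceedings of ICML, 2017.

Devyatov, R. Unipotent commutative group actions on flag varieties and nilpotent multiplications. Transformation Groups, 2015, Vol. 20, pp. 21–64.

Fu, B. and J.-M. Hwang. Uniqueness of equivariant compactifications of $\mathbb C^n$ by a Fano manifold of Picard number 1. Mathematical Research Letters, 2014, Vol. 21, pp. 121–125.

Fuentes, O., J. Parra, E. Anthony and V. Kreinovich. Why rectified linear neurons are efficient: symmetry-based, complexity-based, and fuzzy-based explanations. Technical Report UTEP-CS-17-76, 2017.

Galiay, B. Rigidity of proper almost-homogeneous domains in positive flag manifolds. arXiv:2407.18747, 2024.

Galiay, B. Metric properties of domains in real-type Nagano spaces. arXiv:2605.29320, 2026.

Guillemin, V., D. Quillen and S. Sternberg. The classification of the irreducible complex algebras of infinite type. Journal d'Analyse Mathématique, 1967, Vol. 18, pp. 107–112.

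Hassett, B. and Yu. Tschinkel. Geometry of equivariant compactifications of $\mathbb G_a^n$. International Mathematics Research Notices, 1999, pp. 1211–1230.

Isaev, A. and W. Kaup. Regularization of local CR-automorphisms of real-analytic CR-manifolds. arXiv:0906.3079, 2009.

Kechris, A. Classical descriptive set theory. Springer, 1995.

Knop, F. and H. Lange. Commutative algebraic groups and intersections of quadrics. Mathematische Annalen, 1984, Vol. 267, pp. 555–571.

Kobayashi, S. and T. Nagano. On filtered Lie algebras and geometric structures I. Journal of Mathematics and Mechanics, 1964, Vol. 13, pp. 875–907.

Koecher, M. Gruppen und Lie-Algebren von rationalen Funktionen. Mathematische Zeitschrift, 1969, Vol. 109, pp. 349–392.

Kreinovich, V. and O. Kosheleva. Optimization under uncertainty explains empirical success of deep learning heuristics. In: Black box optimization, machine learning, and no-free lunch theorems. Springer, 2021.

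Kreinovich, V. and C. Quintana. Neural networks: what non-linearity to choose. Proceedings of the 4th University of New Brunswick Artificial Intelligence Workshop, 1991.

van Limbeek, W. and A. Zimmer. Rigidity of convex divisible domains in flag manifolds. arXiv:1510.04118, 2015.

Luce, R. D. Individual choice behavior. Wiley, 1959.

Ochiai, T. Geometry associated with semisimple flat homogeneous spaces. Transactions of the American Mathematical Society, 1970, Vol. 152, pp. 159–193.

Riday, M. M. H., M. Shajalal and G. Stevens. A characterized softmax for distributing standing across multiple affiliations. arXiv:2611.28391, 2026.

Urenda, J. C., O. Csiszár, G. Csiszár, J. Dombi, O. Kosheleva, V. Kreinovich and G. Eigner. Why squashing functions in multi-layer neural networks. Technical Report UTEP-CS-20-12, 2020.

Zimmer, A. Proper quasi-homogeneous domains in flag manifolds and geometric structures. arXiv:1507.06921, 2015.
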